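\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathcal P}
\newcommand{\Sa}{\mathcal S}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\VDM}{VDM}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Exp}{Exp}

\title{Multivariate Hermite interpolation of bounded order:\\
stable nodes on Markov sets and the distribution\\ of confluent Fekete points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the choice of nodes for Hermite interpolation on a nonpluripolar compact set $K\subset\C^d$, with the dimension $d$ and the derivative order $r$ fixed. Let $N_n=\binom{n+d}{d}$ and $J=\binom{r+d}{d}$. We construct $N_n/J+O(n^{d-1})$ nodes and a linear interpolant of degree at most $n+r$ that matches all derivatives through order $r$ and reproduces polynomials of degree $n$. The number of nodes is asymptotically minimal. The Lebesgue constant grows at most polynomially if $K$ satisfies a Markov inequality, as every convex body in $\R^d$ does, and subexponentially if $K$ is regular. We also extend the equidistribution theorem for Fekete points to confluent Vandermonde determinants. For every nonpluripolar compact set and all prescribed multiplicities of bounded size, the maximal determinants recover the transfinite diameter, and the maximizing nodes, weighted by their numbers of conditions, tend to the equilibrium measure. On regular sets, Hermite least squares of degree $n-o(n)$ at these nodes converges at the Bernstein--Walsh rate for holomorphic targets.
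\end{abstract}

\section{Introduction}\label{sec:intro}

This paper concerns the number and position of the nodes in multivariate Hermite interpolation. Let $K\subset\C^d$ be compact; real parameter domains $K\subset\R^d$ are included. Write $\PP_n$ for the polynomials of total degree at most $n$ and $N_n=\binom{n+d}{d}$ for its dimension. Given an order $r$ and nodes $x_1,\dots,x_M\in K$, the problem is to find a polynomial $p$ with
\begin{equation}\label{eq:problem}
\partial^\gamma p(x_j)=\partial^\gamma f(x_j),\qquad |\gamma|\le r,\quad j=1,\dots,M.
\end{equation}
Each node supplies $J=\binom{r+d}{d}$ conditions, so a method that reproduces $\PP_n$ needs at least $N_n/J$ nodes. We ask whether about this many nodes suffice for convergence, and where they must lie.

The question arises in the work of Li, Niu and Zhou \cite{LNZ}. They combine tangent space Hermite interpolation of manifold-valued data \cite{ZB} with the multivariate confluent version \cite{ZZYW} of Vandermonde with Arnoldi \cite{BNT}. Their analysis replaces \eqref{eq:problem} by least squares. It gives $C^0$ and $C^1$ error bounds on convex bodies from order $n^{2d}$ nodes, whether or not gradients are sampled. Their experiments use far fewer nodes, for instance $100$ nodes with gradients for a space of dimension $210$.

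For function values alone, the choice of nodes is well understood. Weighted Arnoldi least squares works with $O(N_n\log N_n)$ samples \cite{ZN}, and suitable sets of $2N_n$ samples give projections of norm $O(\sqrt{N_n})$ \cite{KPUU}. Fekete points, which maximize the Vandermonde determinant, use exactly $N_n$ samples and have Lebesgue constant at most $N_n$. Zaharjuta \cite{Zah} found the asymptotics of the maximal determinant, and Berman, Boucksom and Witt Nystr\"om \cite{BBN} proved that Fekete points tend to the pluripotential equilibrium measure. None of these results saves any nodes when derivatives are available.

For derivative data with $d\ge2$, the general theory is mainly algebraic; see the survey \cite{Lor}. The confluent Vandermonde determinant has no product formula, and it may vanish identically. For example, the square of a line through two points of the plane shows that two values and two gradients never determine a quadratic. Alexander and Hirschowitz classified the exceptions for first derivatives \cite{AH95} and proved that there are none in large degree when the order is bounded \cite{AH00}. These theorems assert solvability at generic nodes. They do not estimate the determinant or the interpolant, and we know of no earlier Hermite counterpart of Fekete theory for general compact sets.

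We develop such a theory for nonpluripolar $K$ and fixed $d$ and $r$. Section~\ref{sec:prelim} collects notation and known results. Section~\ref{sec:exchange} solves \eqref{eq:problem} exactly with $N_n/J+O(n^{d-1})$ nodes, in a space between $\PP_n$ and $\PP_{n+r}$. The Lebesgue constant is polynomially bounded on Markov sets and subexponential on regular sets (Theorem~\ref{thm:stable}). Section~\ref{sec:det} treats the space $\PP_n$ itself, with arbitrary prescribed orders at most $r$. It determines the asymptotics of the maximal confluent determinant and the distribution of the maximizers (Theorem~\ref{thm:fekete}). The main observation is that homogeneity lets every monomial of this determinant play the role of a leading term. Section~\ref{sec:error} derives error bounds and treats an adaptive sampling rule for the Arnoldi process, a direction proposed in \cite{LNZ}. Section~\ref{sec:manifold} returns to manifold-valued data.

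\section{Vandermonde determinants and extremal polynomials}\label{sec:prelim}

Throughout, $d\ge1$ and $r\ge0$ are fixed and $K\subset\C^d$ is compact and nonpluripolar. Every compact subset of $\R^d$ with nonempty interior in $\R^d$ qualifies. We write $\|\cdot\|_K$ for the maximum norm on $K$ and $|\cdot|$ for the Euclidean norm of a data vector. Unless stated otherwise, constants $C$ depend only on $K$, $d$ and $r$.

For a finite set $X\subset K$, the sampling map is
\[
\Sa_Xp=\bigl(\partial^\gamma p(x)/\gamma!\bigr)_{x\in X,\ |\gamma|\le r}.
\]
The Hermite least-squares fit of a data vector $v$ minimizes $|\Sa_Xp-v|$ over polynomials of the chosen degree. For $r=1$ this is the approximation studied in \cite{LNZ}.

The extremal function of $K$ is
\[
g_K(z)=\sup\{\tfrac1n\log|p(z)|:\ n\ge1,\ p\in\PP_n,\ \|p\|_K\le1\}.
\]
Let $g_K^*$ be its upper semicontinuous regularization. The equilibrium measure $\mu_K$ is $(dd^cg_K^*)^d$, normalized to have mass one. On a real cube it is the product arcsine measure.

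\begin{definition}
Let $b_n$ be the least number $b\ge1$ such that $\|\partial_ip\|_K\le b\|p\|_K$ for all $p\in\PP_n$ and all $i$. We call $K$ a \emph{Markov set} with exponent $\sigma$ if $b_n\le Cn^\sigma$ for $n\ge1$. We call $K$ \emph{regular} if $g_K$ is continuous.
\end{definition}

Convex bodies in $\R^d$ and closures of bounded Lipschitz domains in $\R^d$ are regular Markov sets with $\sigma=2$. On a regular set, Cauchy's estimate and the inequality $|p|\le e^{ng_K}\|p\|_K$ give $b_n=e^{o(n)}$.

Order the exponents as follows: $\gamma\prec\beta$ if $|\gamma|<|\beta|$, or if $|\gamma|=|\beta|$ and the first nonzero entry of $\gamma-\beta$ is positive. This order is compatible with addition. Define
\[
T_\beta=\min\Bigl\|z^\beta+\sum_{\gamma\prec\beta}c_\gamma z^\gamma\Bigr\|_K,\qquad
\Pi_n=\prod_{|\alpha|\le n}T_\alpha,\qquad
l_n=\sum_{|\alpha|\le n}|\alpha|=\frac{d\,nN_n}{d+1}.
\]
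Then $T_\beta>0$ and $T_{\beta+\gamma}\le T_\beta T_\gamma$. Let $\VDM(y)=\det(y_i^\alpha)_{i\le N_n,\,|\alpha|\le n}$, and let $V_n$ be the maximum of $|\VDM|$ on $K^{N_n}$.

\begin{theorem}[known results]\label{thm:known}\leavevmode
\begin{enumerate}
\item[(a)] \textup{(\cite{Zah})} $\Pi_n\le V_n\le N_n!\,\Pi_n$, and the transfinite diameter $\delta(K)=\lim V_n^{1/l_n}$ exists.
\item[(b)] \textup{(\cite{Rum,BB})} $\delta(K)$ is positive and depends only on $g_K^*$.
\item[(c)] \textup{(\cite{BBN})} If $y^{(n)}\in K^{N_n}$ and $|\VDM(y^{(n)})|^{1/l_n}\to\delta(K)$, then the normalized counting measures of $y^{(n)}$ converge weakly to $\mu_K$.
\end{enumerate}
\end{theorem}

\section{An exchange process for stable Hermite interpolation}\label{sec:exchange}

We maximize a volume, as in rank-revealing factorizations \cite{GE}, but we let the number of nodes vary and reward each node by a fixed factor. If no deletion is profitable, all data can be interpolated stably. If no insertion is profitable, the data control all of $\PP_n$.

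\subsection{Construction of the nodes}

Fix $n$ and put $b=b_{n+r}$. For $x\in K$ define the scaled jet
\[
j_xp=\bigl(b^{-|\gamma|}\partial^\gamma p(x)/\gamma!\bigr)_{|\gamma|\le r}\in\C^J.
\]
For $p\in\PP_{n+r}$, each entry has modulus at most $\|p\|_K$. We regard $j_xp$ as a power series in $b(z-x)$ truncated after degree $r$, so that $j_x(pq)=j_xp\cdot j_xq$. The following lemma turns one polynomial with small data into $J$ such polynomials, which is enough to accommodate a whole new node.

\begin{lemma}\label{lem:multiply}
There is $C_0\ge1$, depending only on $d$, $r$ and $\diam K$, such that the following holds with $\rho=C_0b^r$. Let $p\in\PP_n$ and $y\in K$ satisfy $\|p\|_K=1$ and $|p(y)|\ge\frac12$. Then there is a linear map $Z:\C^J\to\PP_{n+r}$ with
\[
j_yZv=v,\qquad \|Zv\|_K\le\rho|v|,\qquad |j_xZv|\le\rho\,|j_xp|\,|v|\quad(x\in K).
\]
\end{lemma}

\begin{proof}
The truncated series $j_yp$ has coefficients of modulus at most $1$ and constant term of modulus at least $\frac12$. Its inverse is therefore bounded in terms of $d$ and $r$. Put
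\[
c=v\cdot(j_yp)^{-1},\qquad q(z)=\sum_{|\gamma|\le r}c_\gamma b^{|\gamma|}(z-y)^\gamma,\qquad Zv=pq.
\]
Then $j_yZv=v$ and $\|q\|_K\le Cb^r|v|$. The last estimate follows from $|j_x(pq)|\le\sqrt J\,|j_xp|\,|j_xq|$ and $|j_xq|\le\sqrt J\|q\|_K$.
\end{proof}

Choose a finite set $A\subset K$ and an inner product norm $\|\cdot\|$ on $\PP_{n+r}$ such that
\begin{equation}\label{eq:norms}
\|p\|_K\le2\max_A|p|,\qquad \|p\|\le\|p\|_K\le\kappa\|p\|\qquad(p\in\PP_{n+r}).
\end{equation}
The set $A$ exists by compactness, and John's theorem allows $\kappa=\sqrt{N_{n+r}}$. With this norm, each $j_x$ has operator norm at most $\Gamma=\sqrt J\kappa$.

For $X\subset A$, let $j_X=(j_x)_{x\in X}:\PP_{n+r}\to\C^{J|X|}$ and set
\[
\vol(X)=\det(j_Xj_X^*)^{1/2},\qquad \Phi(X)=(6\rho)^{J|X|}\vol(X),\qquad \Phi(\emptyset)=1.
\]
If $\vol(X)>0$ and $y\notin X$, the Schur complement formula shows that
\begin{equation}\label{eq:schur}
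\frac{\vol(X\cup\{y\})}{\vol(X)}
=\text{the product of the $J$ singular values of }j_y|_{\ker j_X}.
\end{equation}
The \emph{exchange process} starts from $X=\emptyset$. It inserts or deletes one point of $A$ whenever this at least doubles $\Phi$, and it stops when there is no such move.

\subsection{The Lebesgue constant}

\begin{theorem}\label{thm:stable}
Let $K$ be compact and nonpluripolar. For every $n\ge1$ there are a set $X_n\subset K$ with
\[
N_n\le J|X_n|\le N_{n+r}
\]
and a linear map $I_n:\C^{J|X_n|}\to\PP_{n+r}$ such that
\[
\Sa_{X_n}I_nv=v\quad\text{for all }v,\qquad I_n\Sa_{X_n}p=p\quad\text{for all }p\in\PP_n,
\]
and
\begin{equation}\label{eq:lebesgue}
\|I_nv\|_K\le\Lambda_n\|v\|_\infty,\qquad \Lambda_n=C\,N_n^{1+J/2}\,b_{n+r}^{\,r(J+1)}.
\end{equation}
The Hermite least-squares fit of degree $n$ on $X_n$ obeys the same bound. In particular, $\Lambda_n=n^{O(1)}$ if $K$ is a Markov set, and $\Lambda_n=e^{o(n)}$ if $K$ is regular.
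\end{theorem}

\begin{proof}
During the process $\Phi(X)\ge1$, so $j_X$ is surjective and $J|X|\le N_{n+r}$. Hence $\Phi(X)\le(6\rho\Gamma)^{N_{n+r}}$, and the process stops after at most $N_{n+r}\log_2(6\rho\Gamma)$ moves. Let $X=X_n$ be the final set.

\emph{Step 1: deletions.} Let $x\in X$. Since $\Phi(X\setminus\{x\})<2\Phi(X)$, formula \eqref{eq:schur} shows that the singular values of $j_x$ on $\ker j_{X\setminus\{x\}}$ have product at least $\frac12(6\rho)^{-J}$. Each is at most $\Gamma$. Thus $j_x$ has a right inverse
\[
E_x:\C^J\to\ker j_{X\setminus\{x\}},\qquad \|E_x\|\le B:=2(6\rho)^J\Gamma^{J-1}.
\]
The map $Ev=\sum_xE_xv_x$ satisfies $j_XE=\mathrm{id}$ and $\|Ev\|\le B\sum_x|v_x|$.

\emph{Step 2: insertions.} We claim that
\begin{equation}\label{eq:norming}
\|p\|_K\le2\Gamma B\rho\sum_{x\in X}|j_xp|\qquad(p\in\PP_n).
\end{equation}
Suppose this fails for some $p$ with $\|p\|_K=1$. Choose $y\in A$ with $|p(y)|\ge\frac12$ and take $Z$ from Lemma~\ref{lem:multiply}. Then
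\[
\|Ej_XZ\|\le B\rho\sum_{x\in X}|j_xp|<\frac1{2\Gamma}.
\]
The map $Z'=Z-Ej_XZ$ takes values in $\ker j_X$. It satisfies $\|Z'\|\le\frac32\rho$ and $\|j_yZ'-\mathrm{id}\|\le\frac12$. Hence $j_y|_{\ker j_X}$ has the right inverse $Z'(j_yZ')^{-1}$, whose norm is at most $3\rho$. In particular $y\notin X$, and \eqref{eq:schur} gives $\Phi(X\cup\{y\})\ge2^J\Phi(X)$. This contradicts termination and proves \eqref{eq:norming}. It follows that $j_X$ is injective on $\PP_n$, so $J|X|\ge N_n$.

\emph{Step 3: the interpolant.} Let $Lv\in\PP_n$ be the least-squares fit and $e=v-\Sa_XLv$ its residual. Let $\tilde e$ be obtained by multiplying the entries of $e$ with index $\gamma$ by $b^{-|\gamma|}$. Define
\[
I_nv=Lv+E\tilde e.
\]
This linear map matches all data. It reproduces $\PP_n$ because $e=0$ for the data of such a polynomial.

Suppose $\|v\|_\infty\le1$. Both $\Sa_XLv$ and $e$ are orthogonal projections of $v$, so their Euclidean norms are at most $\sqrt{J|X|}$. For each of them, the sum of the norms of the $|X|$ blocks is at most $N_{n+r}$, and scaling does not increase this sum. By \eqref{eq:norming} and \eqref{eq:norms},
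\[
\|Lv\|_K+\|E\tilde e\|_K\le(2\Gamma B\rho+\kappa B)N_{n+r}\le CN_{n+r}\,\kappa^J\,b^{r(J+1)}.
\]
Taking $\kappa=\sqrt{N_{n+r}}$ and using $N_{n+r}\le JN_n$ gives \eqref{eq:lebesgue}.
\end{proof}

\begin{remark}
The node count is $N_n/J+O(n^{d-1})$. The process uses no values of the target function. On a real convex body, one may take for $A$ a set of $O(n^{2d})$ points satisfying the fill-distance condition of \cite{LNZ}, and use the normalized $\ell^2(A)$ norm with $\kappa=2\sqrt{|A|}$. The Lebesgue constant remains polynomially bounded, and the process needs $O(N_n\log n)$ moves in exact arithmetic. For $K\subset\R^d$ and real data, taking real parts of the coefficients gives a real interpolant with the same properties.
\end{remark}

\section{The asymptotics of confluent Vandermonde determinants}\label{sec:det}

We now prescribe both the space and the conditions. A \emph{pattern} of degree $n$ is a list of orders $r_1,\dots,r_M\in\{0,\dots,r\}$ such that
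\[
\sum_{j=1}^MJ_j=N_n,\qquad J_j=\binom{r_j+d}{d}.
\]
The main example has $\lfloor N_n/J\rfloor$ nodes of order $r$ and fewer than $J$ further nodes of order zero. The confluent Vandermonde determinant and its maximum are
\[
D_n(x_1,\dots,x_M)=\det\Bigl(\frac{\partial^\gamma z^\alpha}{\gamma!}(x_j)\Bigr)_{(j,\,|\gamma|\le r_j),\ |\alpha|\le n},
\qquad H_n=\max_{K^M}|D_n|.
\]
We call the maximizers \emph{confluent Fekete points}.

A dilation of $K$ by $t>0$ multiplies $V_n$ by $t^{l_n}$ and $H_n$ by $t^{l_n-O(N_n)}$. In the proofs of this section we may therefore assume that $K$ lies in the polydisc of radius $\frac12$ about the origin. Then $T_\beta\le1$, and $T_\beta$ is nonincreasing in each entry of $\beta$.

\subsection{The upper bound}

\begin{lemma}\label{lem:upper}
For each $n$ choose $N_n$ functionals $\lambda_i(p)=\partial^{\gamma_i}p(x_i)/\gamma_i!$, with $x_i\in K$ and $|\gamma_i|\le r$. Put $\Delta_n=\det(\lambda_i(z^\alpha))_{i,\,|\alpha|\le n}$. Then $\limsup|\Delta_n|^{1/l_n}\le\delta(K)$. If $|\Delta_n|^{1/l_n}\to\delta(K)$, then $N_n^{-1}\sum_i\delta_{x_i}\to\mu_K$ weakly.
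\end{lemma}

\begin{proof}
The number $\Delta_n$ is a Taylor coefficient of $\VDM$ at $(x_1,\dots,x_{N_n})$. By Cauchy's estimate there are points $y_i^{(n)}$ with $\|y_i^{(n)}-x_i\|_\infty\le1/n$ and
\[
|\Delta_n|\le n^{rN_n}|\VDM(y^{(n)})|.
\]
Let $K'$ be the union of $K$ and all these points, for all $n$. It is compact and differs from $K$ by a countable set. Hence $g_{K'}^*=g_K^*$ \cite[Chapter 5]{Kli}, so $\mu_{K'}=\mu_K$ and $\delta(K')=\delta(K)$. Since $N_n\log n=o(l_n)$, both assertions follow from Theorem~\ref{thm:known} applied to $K'$.
\end{proof}

\subsection{A monomial that survives cancellation}

We need the following form of the Alexander--Hirschowitz theorem.

\begin{theorem}[{\cite[Theorem 1.1]{AH00}}]\label{thm:AH}
Let $Y$ be a smooth irreducible complex projective variety of positive dimension. Let $\mathcal L$ and $\mathcal N$ be line bundles on $Y$, with $\mathcal L$ ample. There is $s_0=s_0(Y,\mathcal L,\mathcal N,r)$ with the following property. For $s\ge s_0$, any finite list of orders $r_j\le r$, and general points $x_j\in Y$, the map taking a section of $\mathcal N\otimes\mathcal L^s$ to its jets of order $r_j$ at the $x_j$ is injective or surjective.
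\end{theorem}

Let $\Sigma\subset\mathbb N^d$ be finite, and take orders with $\sum_jJ_j=|\Sigma|$. Form the confluent determinant with columns indexed by $\Sigma$, and multiply row $(j,\gamma)$ by $x_j^\gamma$. The result is
\[
F_\Sigma(x_1,\dots,x_M)=\det\Bigl(\tbinom{\alpha}{\gamma}x_j^\alpha\Bigr)_{(j,\gamma),\ \alpha\in\Sigma}.
\]
Laplace expansion along the blocks of rows gives
\begin{equation}\label{eq:laplace}
F_\Sigma=\sum_{(A_j)}c(A_1,\dots,A_M)\prod_jx_j^{\beta(A_j)},\qquad \beta(A)=\sum_{\alpha\in A}\alpha.
\end{equation}
The sum runs over ordered partitions of $\Sigma$ with $|A_j|=J_j$, and the coefficients are integers. Different partitions can give the same monomial, so cancellation is possible.

Write $\Sigma_n=\{\alpha\in\mathbb N^d:|\alpha|\le n\}$. The next proof uses the method of cutting exponent sets due to Dumnicki \cite{Dum} and Draisma \cite{Dra}. We choose the cuts so that the pieces have bounded size and can be filled exactly by any pattern.

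\begin{lemma}\label{lem:monomial}
There are integers $c_0,n_0$, depending only on $d$ and $r$, with the following property. For every pattern of degree $n\ge n_0$, there is a partition $(A_j)$ of $\Sigma_n$ such that $|A_j|=J_j$, each $A_j$ has $\ell^\infty$-diameter at most $c_0$, and $\prod_jx_j^{\beta(A_j)}$ has nonzero coefficient in $F_{\Sigma_n}$.
\end{lemma}

\begin{proof}
Let $Q$ be the least common multiple of the numbers $\binom{t+d}{d}$, $0\le t\le r$, and put $Q_1=Q\,d!$. Consider the finitely many triples
\[
Y=\mathbb P^{e_1}\times\dots\times\mathbb P^{e_h},\qquad
\mathcal L=\mathcal O(1,\dots,1),\qquad \mathcal N=\mathcal O(t_1,\dots,t_h),
\]
where $e_i\ge1$, $\sum e_i=d$ and $0\le t_i\le Q_1$. Fix a multiple $s$ of $Q_1$ such that $s\ge(r+1)Q$ and $s-1\ge s_0$ for all these triples.

\emph{Step 1: the cells.} Suppose $n+1\ge s^2$. Write $n+1=ks+uQ_1+t$ with $u\ge0$, $0\le t<Q_1$ and $uQ_1+t<s$. Then $u<s\le k$. We can therefore split $\{0,\dots,n\}$ into consecutive intervals $B_1,\dots,B_k$ with
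\[
|B_a|\in\{s,s+Q_1\}\quad(a<k),\qquad |B_k|=s+t.
\]
The unimodular substitution $y_i=\alpha_1+\dots+\alpha_i$ identifies $\Sigma_n$ with the set of integer points $0\le y_1\le\dots\le y_d\le n$. Give $\alpha$ the label $(a_1,\dots,a_d)$, where $y_i\in B_{a_i}$. A \emph{cell} is a nonempty set consisting of all exponents with one label. Each cell has $\ell^\infty$-diameter at most $c_0=2(s+Q_1)$.

Suppose the index $a$ occurs $e_a$ times in the label. After a translation and a unimodular substitution, the cell becomes
\begin{equation}\label{eq:cell}
\prod_{a:\,e_a>0}\{\alpha\in\mathbb N^{e_a}:|\alpha|\le|B_a|-1\}.
\end{equation}
Its cardinality is $\prod_a\binom{|B_a|+e_a-1}{e_a}$. A factor with $a<k$ and $e_a>0$ is divisible by $Q$, because $Q\,d!$ divides $|B_a|$. So every cell has cardinality divisible by $Q$, except possibly the cell labelled $(k,\dots,k)$. That last cell has at least $s$ elements.

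\emph{Step 2: assigning the nodes.} Group nodes of equal order into packets carrying exactly $Q$ conditions. The remaining nodes carry fewer than $(r+1)Q$ conditions. Their number of conditions and the size of the last cell are both congruent to $N_n$ modulo $Q$. Assign these nodes to the last cell, and then fill all cells with packets. Each cell now receives exactly as many conditions as it has exponents.

For each cell $\Sigma$, the polynomial $F_\Sigma$ in its assigned nodes is nonzero. Indeed, the monomials with exponents in \eqref{eq:cell} form a basis of sections of one of the bundles $\mathcal N\otimes\mathcal L^{s-1}$, so Theorem~\ref{thm:AH} applies to them. A unimodular substitution of exponents corresponds to an automorphism of $(\C^*)^d$, and a translation to multiplication by a Laurent monomial. Both preserve orders of vanishing at points of $(\C^*)^d$.

\emph{Step 3: excluding cancellation.} Let $\theta_a$ be the half-integer between $B_a$ and $B_{a+1}$. For a label $\mathbf a=(a_1,\dots,a_d)$ define the affine function
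\[
\phi_{\mathbf a}(\alpha)=\sum_{i=1}^d\ \sum_{a<a_i}\bigl(y_i(\alpha)-\theta_a\bigr).
\]
For $\alpha\in\Sigma_n$, the unique label maximizing $\phi_{\mathbf a}(\alpha)$ is the label of $\alpha$, since that choice includes exactly the positive summands.

Let $\mathbf a(j)$ be the label of the cell assigned to node $j$. Give a monomial $\prod_jx_j^{\beta_j}$ the weight $\sum_jJ_j\phi_{\mathbf a(j)}(\beta_j/J_j)$. The monomial of a partition $(A_j)$ then has weight
\[
\sum_j\sum_{\alpha\in A_j}\phi_{\mathbf a(j)}(\alpha).
\]
This is maximal exactly when each $A_j$ lies in the cell assigned to $j$. The terms of maximal weight in $F_{\Sigma_n}$ consequently add up to $\pm\prod_{\text{cells }\Sigma}F_\Sigma$, which is nonzero. Any monomial of this product has the required form.
\end{proof}

\subsection{The lower bound}

We keep $Q$ and $c_0$ from the last proof and write $\one=(1,\dots,1)$.

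\begin{lemma}\label{lem:lower}
For every pattern of degree $n\ge n_0$,
\[
H_n\ge\prod_{|\alpha|\le n}T_{Q(\alpha+c_0\one)}^{1/Q}.
\]
\end{lemma}

\begin{proof}
By the Hahn--Banach theorem, for each $\beta$ there is a complex measure $\nu_\beta$ on $K$, of total variation $1/T_\beta$, with
\[
\int z^\beta\,d\nu_\beta=1,\qquad \int z^\gamma\,d\nu_\beta=0\quad(\gamma\prec\beta).
\]
Take the partition from Lemma~\ref{lem:monomial} and put $\beta_j=\beta(A_j)$. Integrate $F_{\Sigma_n}$ against $\nu_{\beta_1}\otimes\dots\otimes\nu_{\beta_M}$. A monomial $\prod_jx_j^{\beta_j'}$ can contribute only if $\beta_j'\succeq\beta_j$ for every $j$. By \eqref{eq:laplace}, every monomial of $F_{\Sigma_n}$ satisfies
\[
\sum_j\beta_j'=\sum_{\alpha\in\Sigma_n}\alpha=\sum_j\beta_j.
\]
Since the order is compatible with addition, a contributing monomial has $\beta_j'=\beta_j$ for all $j$. The integral is therefore the coefficient of $\prod_jx_j^{\beta_j}$, a nonzero integer. As $|F_{\Sigma_n}|\le|D_n|$ on $K^M$, we obtain
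\[
H_n\ge\prod_jT_{\beta_j}.
\]

For $\alpha\in A_j$ we have $\beta_j\le J_j(\alpha+c_0\one)$ entrywise. Submultiplicativity and monotonicity give
\[
T_{\beta_j}^{Q/J_j}\ge T_{(Q/J_j)\beta_j}\ge T_{Q(\alpha+c_0\one)}.
\]
Multiply these inequalities over $\alpha\in A_j$ and over $j$, and take the $Q$th root.
\end{proof}

For the quantitative estimate on Markov sets we need a reverse form of submultiplicativity. We take an approximate root of a polynomial by $L^2$ extension, in the manner of Demailly's approximation of plurisubharmonic functions \cite{Dem}. Let $\mathbb D$ be the unit disc. The Ohsawa--Takegoshi theorem \cite{OT} states that, for plurisubharmonic $\psi$ on $\mathbb D^e$, a holomorphic function $h'$ on the slice $\{z_1=0\}$ with finite weighted integral has a holomorphic extension $h_1$ satisfying
\[
\int_{\mathbb D^e}|h_1|^2e^{-\psi}\le C\int_{\mathbb D^{e-1}}|h'|^2e^{-\psi(0,\cdot)}.
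\]
Here $C$ depends only on the dimension.

\begin{lemma}\label{lem:root}
For every $\alpha$ we have $T_\alpha\le C\,b_{Q|\alpha|}^{\,d}\,T_{Q\alpha}^{1/Q}$.
\end{lemma}

\begin{proof}
Call a term of a power series \emph{lowest} if its exponent is lexicographically smallest. We first claim the following. If a polynomial $t$ in $e$ variables has lowest term $z^{Q\beta}$, then some holomorphic $h$ on $\mathbb D^e$ has lowest term $z^\beta$ and
\[
\int_{\mathbb D^e}|h|^2|t|^{-2/Q}\le C_e,
\]
where $C_e$ depends only on $e$. For $e=0$ take $h=1$. Otherwise write $t=z_1^{Q\beta_1}t_1$. Apply the induction hypothesis to $t_1(0,\cdot)$, and extend the resulting function to $h_1$ with the weight $\psi=\frac2Q\log|t_1|$. Then $h=z_1^{\beta_1}h_1$ proves the claim.

Now let $t$ attain $T_{Q\alpha}$. Its homogenization $\tilde t(z_0,z)$ of degree $Q|\alpha|$ has lowest term $z^{Q\alpha}$. Apply the claim to $\tilde t$ in $d+1$ variables, and let $\tilde p$ be the homogeneous component of $h$ of degree $|\alpha|$. It has lowest term $z^\alpha$. Its weighted integral is no larger than that of $h$, because the weight is invariant under simultaneous rotation of the variables.

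Thus $p=\tilde p(1,\cdot)$ is admissible in the definition of $T_\alpha$. Substituting $z=z_0w$ with $(z_0,w)\in\mathbb D^{d+1}$ gives
\[
\int_{\mathbb D^d}|p|^2|t|^{-2/Q}\le C.
\]
Put $b=b_{Q|\alpha|}$. On the polydisc of radius $1/(2b)$ about any $x\in K$, Taylor's formula gives $|t|\le\exp(d)\|t\|_K$. This polydisc lies in $\mathbb D^d$. The sub-mean value inequality now gives $|p(x)|^2\le Cb^{2d}\|t\|_K^{2/Q}$.
\end{proof}

\subsection{The distribution of the nodes}

\begin{theorem}\label{thm:fekete}
Let $K\subset\C^d$ be compact and nonpluripolar, and fix $r$. For each $n$, prescribe any pattern of degree $n$ with orders at most $r$.
\begin{enumerate}
\item[(a)] $H_n^{1/l_n}\to\delta(K)$.
\item[(b)] Confluent Fekete points satisfy
\[
\frac1{N_n}\sum_{j=1}^MJ_j\,\delta_{x_j}\longrightarrow\mu_K\quad\text{weakly}.
\]
\item[(c)] If $K$ is also a Markov set, then for all large $n$,
\[
n^{-CN_n}V_n\le H_n\le n^{CN_n}V_n,
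\]
with $C$ independent of the patterns.
\end{enumerate}
\end{theorem}

\begin{proof}
The exponents $Q(\alpha+c_0\one)+\xi$, with $|\alpha|\le n$ and $\xi\in\{0,\dots,Q-1\}^d$, are distinct and have degree at most $n'=Q(n+dc_0+d)$. Since $T_\beta$ is nonincreasing and at most one, Lemma~\ref{lem:lower} gives
\[
H_n^{Q^{d+1}}\ge\prod_{\alpha,\xi}T_{Q(\alpha+c_0\one)+\xi}\ge\Pi_{n'}.
\]
We have $l_{n'}/l_n\to Q^{d+1}$, and $\Pi_n^{1/l_n}\to\delta(K)$ by Theorem~\ref{thm:known}(a). Hence $\liminf H_n^{1/l_n}\ge\delta(K)$. Lemma~\ref{lem:upper} now gives (a) and (b).

For (c), note that $D_n$ is obtained by applying one functional of norm at most $b_n^r$ on $(\PP_n,\|\cdot\|_K)$ to each of the $N_n$ variables of $\VDM$. Thus $H_n\le b_n^{rN_n}V_n$. In the other direction, Lemmas~\ref{lem:lower} and~\ref{lem:root} give
\[
H_n\ge n^{-CN_n}\prod_{|\alpha|\le n}T_{\alpha+c_0\one}.
\]
Apply $\partial^{c_0\one}$ to a polynomial attaining $T_{\alpha+c_0\one}$. The result has leading exponent $\alpha$ and leading coefficient at least one. Hence $T_\alpha\le n^CT_{\alpha+c_0\one}$ for $|\alpha|\le n$. It remains to use $\Pi_n\ge V_n/N_n!$.
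\end{proof}

\begin{remark}
The order $N_n\log n$ of $|\log(H_n/V_n)|$ in (c) cannot be improved in general. On the unit circle in $\C$, with $N_n$ even and all $r_j=1$, one has $|D_n|=\prod_{i<j}|x_i-x_j|^4$. Therefore $H_n=(N_n/2)^{N_n}$, whereas $V_n=N_n^{N_n/2}$.
\end{remark}

Stable schemes with an asymptotically minimal number of nodes must have the same distribution. The argument follows the classical one for function values \cite{BBCL}.

\begin{corollary}\label{cor:necessary}
Let $K$ be compact and nonpluripolar. Suppose that sets $X_n\subset K$ satisfy $J|X_n|/N_n\to1$ and $\|p\|_K\le e^{o(n)}\|\Sa_{X_n}p\|_\infty$ for all $p\in\PP_n$. Then their normalized counting measures converge weakly to $\mu_K$. For regular $K$, this applies to the nodes of Theorem~\ref{thm:stable}.
\end{corollary}

\begin{proof}
Select $N_n$ of the sampling functionals whose determinant $\Delta_n$ on $\PP_n$ has maximal modulus. By Cramer's rule, every other sampling functional is a combination of these with coefficients of modulus at most one. Their dual basis in $\PP_n$ therefore has maximum norms at most $N_ne^{o(n)}$. Evaluating this basis at ordinary Fekete points gives
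\[
V_n/|\Delta_n|\le N_n!\,(N_ne^{o(n)})^{N_n}=e^{o(l_n)}.
\]
Apply Lemma~\ref{lem:upper}, and note that only $o(N_n)$ functionals were omitted.
\end{proof}

\section{The error analysis}\label{sec:error}

\subsection{Least squares at confluent Fekete points}

Call a sequence of patterns and nodes in $K$ \emph{asymptotically maximal} if $|D_n|^{1/l_n}\to\delta(K)$. By Theorem~\ref{thm:fekete}, confluent Fekete points have this property.

\begin{theorem}\label{thm:ls}
Let $K$ be regular. From an asymptotically maximal sequence discard any $o(N_n)$ nodes, and let $\Sa_n$ sample the prescribed jets at the remaining nodes. There are integers $k_n=o(n)$, $k_n\ge0$, such that
\[
\|p\|_K\le e^{o(n)}\|\Sa_np\|_\infty\qquad(p\in\PP_{n-k_n}).
\]
Consequently, Hermite least squares of degree $n-k_n$ has norm $e^{o(n)}$ from $\ell^\infty$ to $C(K)$.
\end{theorem}

\begin{proof}
Fix $0<\varepsilon<1$ and put $k=\lceil\varepsilon n\rceil$. Let $\omega(\varepsilon)$ be the supremum of $g_K$ over the points within distance $\varepsilon$ of $K$. Regularity gives $\omega(\varepsilon)\to0$ as $\varepsilon\to0$. Take $p\in\PP_{n-k}$ with $\|p\|_K=1$, and put $\tau=\|\Sa_np\|_\infty$.

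We first show that
\begin{equation}\label{eq:factor}
\|q\|_K\le e^{n\omega(\varepsilon)}\bigl(1+\varepsilon^{-1}\diam K\bigr)^k\|pq\|_K\qquad(q\in\PP_k).
\end{equation}
Choose $x,x'\in K$ with $|p(x)|=1$ and $|q(x')|=\|q\|_K$. Restrict to a complex line through both points. Let $\mathfrak m(u)$ be the geometric mean of $|u|$ on the circle of radius $\varepsilon$ about $x$ in this line. Jensen's formula gives $\mathfrak m(p)\ge1$. Applied to each linear factor of $q$ on the line, it also gives
\[
|q(x')|\le(1+\varepsilon^{-1}\diam K)^k\,\mathfrak m(q).
\]
Since $\mathfrak m(p)\mathfrak m(q)=\mathfrak m(pq)\le e^{n\omega(\varepsilon)}\|pq\|_K$, inequality \eqref{eq:factor} follows.

Let $W$ consist of those elements of $p\PP_k$ whose discarded data vanish. Then $\dim W\ge N_k-o(N_n)\ge\frac12\varepsilon^dN_n$ for large $n$. By the product rule and \eqref{eq:factor}, all data of each $u\in W$ have modulus at most $\theta\|u\|_K$, where
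\[
\theta=Jb_n^r\,\tau\,e^{n\omega(\varepsilon)}\bigl(1+\varepsilon^{-1}\diam K\bigr)^k.
\]

Successively choose $u_1,\dots,u_{N_n}\in\PP_n$ and $y_1,\dots,y_{N_n}\in K$ such that $u_i$ vanishes at $y_1,\dots,y_{i-1}$ and $\|u_i\|_K=|u_i(y_i)|=1$. The first $\dim W$ polynomials can be chosen in $W$. Then $|\det(u_i(y_j))|=1$. The ratio $|D_n|/|\VDM(y)|$ does not depend on the basis of $\PP_n$, so
\[
e^{-o(nN_n)}\le\frac{|D_n|}{V_n}\le\frac{|D_n|}{|\VDM(y)|}\le N_n!\,b_n^{rN_n}\,\theta^{\dim W}.
\]
It follows that $\theta\ge e^{-o(n)}$. Uniformly in $p$, we conclude that
\[
\tfrac1n\log(1/\tau)\le\omega(\varepsilon)+\varepsilon\log(1+\varepsilon^{-1}\diam K)+o(1).
\]
Letting $\varepsilon$ tend to zero sufficiently slowly proves the inequality. The least-squares bound follows because the fitted data have Euclidean norm at most $\sqrt{N_n}\|v\|_\infty$.
\end{proof}

\subsection{Adaptive sampling}

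There is also a nested construction, a Hermite analogue of Leja sequences \cite{BBCL}. Given $x_1,\dots,x_{j-1}$, take a nonzero polynomial $p_j$ of least degree whose jets of order $r$ vanish at these points. Choose $x_j\in K$ maximizing $|p_j|$. In exact arithmetic, $p_j$ can be taken to be the polynomial at which the unweighted confluent Arnoldi process on the current nodes first breaks down.

\begin{corollary}\label{cor:leja}
Let $K$ be compact and nonpluripolar, and let $M_n$ be the number of indices with $\deg p_j\le n$. Then $N_n\le JM_n\le N_{n+r}$, and $M^{-1}\sum_{j\le M}\delta_{x_j}\to\mu_K$ weakly. If $K$ is regular, the conclusions of Theorem~\ref{thm:ls} hold for the jets of order $r$ at $x_1,\dots,x_{M_n}$.
\end{corollary}

\begin{proof}
Normalize $\|p_j\|_K=1$. The degrees of the $p_j$ are nondecreasing. The polynomials $p_j(z)(z-x_j)^\gamma$, for $j\le M_n$ and $|\gamma|\le r$, belong to $\PP_{n+r}$ and have maximum norms at most $C$. Their matrix of jets is triangular, with diagonal entries of modulus one. Hence $JM_n\le N_{n+r}$. No nonzero element of $\PP_n$ has zero data at these nodes, so $JM_n\ge N_n$.

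Complete these polynomials to a basis of $\PP_{n+r}$. At each step, take a polynomial of norm one satisfying all previous homogeneous conditions, and add a node of order zero where its modulus is maximal. This adds $O(n^{d-1})$ nodes, and the resulting matrix still has determinant of modulus one. Evaluating the basis at ordinary Fekete points gives
\[
V_{n+r}\le N_{n+r}!\,C^{N_{n+r}}|D_{n+r}|.
\]
By Lemma~\ref{lem:upper}, the completed schemes are asymptotically maximal and their nodes equidistribute. The added nodes have negligible weight and $M_{n+1}/M_n\to1$, which proves the stated convergence. For the last assertion, apply Theorem~\ref{thm:ls} and discard the added nodes.
\end{proof}

\subsection{Convergence rates}

Write $\|f\|_{r,K}=\max_{|\gamma|\le r}\|\partial^\gamma f\|_K$, and abbreviate $I_n\Sa_{X_n}f$ to $I_nf$.

\begin{theorem}\label{thm:rates}\leavevmode
\begin{enumerate}
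\item[(a)] Let $K\subset\R^d$ be a nonpluripolar Markov set with exponent $\sigma$. Let $f$ be of class $C^m$ near $K$, with $m\ge r$. Then
\[
\|f-I_nf\|_{r,K}\le C_{f,m}\,n^{a-m},\qquad a=r+d(1+J/2)+\sigma r(J+2).
\]
\item[(b)] Let $K$ be regular, and let $f$ be holomorphic on $\{g_K<\log R\}$, where $R>1$. Then
\[
\limsup_{n\to\infty}\|f-I_nf\|_{r,K}^{1/n}\le1/R.
\]
The same bound holds for the least-squares fits of Theorem~\ref{thm:ls} and Corollary~\ref{cor:leja}.
\end{enumerate}
\end{theorem}

\begin{proof}
Polynomial reproduction and \eqref{eq:lebesgue} give
\begin{equation}\label{eq:nearbest}
\|f-I_nf\|_{r,K}\le(1+b_{n+r}^r\Lambda_n)\inf_{p\in\PP_n}\|f-p\|_{r,K}.
\end{equation}
In (a), multiply $f$ by a cutoff equal to one near $K$. The simultaneous approximation theorem \cite[Theorem 1]{BBL} then bounds the infimum by $C_{f,m}n^{r-m}$, which gives the stated exponent.

In (b), fix $1<R'<R$. The set $K'=\{g_K\le\log R'\}$ contains a neighbourhood of $K$ and has extremal function $\max(g_K-\log R',0)$. The Bernstein--Walsh--Siciak theorem \cite{Sic} provides $p_n\in\PP_n$ with $\limsup\|f-p_n\|_{K'}^{1/n}\le R'/R$. Cauchy's estimate gives the same rate in $\|\cdot\|_{r,K}$. The factor in \eqref{eq:nearbest} is $e^{o(n)}$, so we may let $R'\downarrow1$. The least-squares operators also have norm $e^{o(n)}$ and reproduce polynomials of degree $n-o(n)$, so the same argument applies to them.
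\end{proof}

\begin{remark}
For a convex body and $r=1$, Theorem~\ref{thm:rates}(a) uses $n^d/(d+1)!+O(n^{d-1})$ nodes and matches every value and gradient. The estimate in \cite{LNZ} uses order $n^{2d}$ nodes and does not give interpolation. Its $C^1$ bound $O(n^{d+1-m})$ has a smaller exponent than ours, and we do not claim that $a$ is sharp. Both methods converge faster than every power of $n$ for smooth targets.
\end{remark}

\section{Interpolation of manifold-valued data}\label{sec:manifold}

The tangent space construction of \cite{ZB,LNZ} transfers these results to manifolds.

\begin{corollary}
Let $K$ and $a$ be as in Theorem~\ref{thm:rates}(a), with $r\ge1$. Let $\mathcal M$ be a complete Riemannian manifold and $q_0\in\mathcal M$. Suppose $f=\Exp_{q_0}\circ\,w$, where $w$ is a $T_{q_0}\mathcal M$-valued $C^m$ map near $K$ and $m>a$. Apply the real version of $I_n$ componentwise and set $\hat f_n=\Exp_{q_0}\circ\,I_nw$. Then $\hat f_n$ and $f$ agree through order $r$ at every point of $X_n$, and
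\[
\max_{x\in K}\dist_{\mathcal M}(f(x),\hat f_n(x))+\max_i\|\partial_if-\partial_i\hat f_n\|_K=O(n^{a-m}),
\]
where derivatives are compared in any fixed smooth embedding of $\mathcal M$.
\end{corollary}

\begin{proof}
The jets agree by the chain rule. By Theorem~\ref{thm:rates}(a), $I_nw$ converges to $w$ together with its first derivatives at the rate $O(n^{a-m})$. Their values on $K$ therefore lie in a fixed closed ball of $T_{q_0}\mathcal M$. On that ball, $\Exp_{q_0}$ is Lipschitz, and so is its differential in the embedding. The chain rule gives the estimate.
\end{proof}

\section{Conclusion}

For fixed derivative order, Hermite interpolation on a nonpluripolar Markov set can be made polynomially stable with an asymptotically minimal number of nodes, provided the degree may rise from $n$ to $n+r$. On every nonpluripolar compact set, confluent Fekete points with bounded multiplicities have the same determinant asymptotics and the same weighted limiting distribution as ordinary Fekete points. On regular sets, least squares of degree $n-o(n)$ at these points, or at the adaptive nodes of Section~\ref{sec:error}, attains the Bernstein--Walsh rate.

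We have not bounded the Lebesgue constant for interpolation in $\PP_n$ itself at confluent Fekete points. The optimal exponent in \eqref{eq:lebesgue} and the effect of rounding errors on the constructions are also left open.

\begin{thebibliography}{99}

\bibitem{AH95} J. Alexander, A. Hirschowitz, Polynomial interpolation in several variables, \emph{J. Algebraic Geom.} 4 (1995), 201--222.

\bibitem{AH00} J. Alexander, A. Hirschowitz, An asymptotic vanishing theorem for generic unions of multiple points, \emph{Invent. Math.} 140 (2000), 303--325.

\bibitem{BBL} T. Bagby, L. Bos, N. Levenberg, Multivariate simultaneous approximation, \emph{Constr. Approx.} 18 (2002), 569--577.

\bibitem{BB} R. Berman, S. Boucksom, Growth of balls of holomorphic sections and energy at equilibrium, \emph{Invent. Math.} 181 (2010), 337--394.

\bibitem{BBN} R. Berman, S. Boucksom, D. Witt Nystr\"om, Fekete points and convergence towards equilibrium measures on complex manifolds, \emph{Acta Math.} 207 (2011), 1--27.

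\bibitem{BBCL} T. Bloom, L. Bos, C. Christensen, N. Levenberg, Polynomial interpolation of holomorphic functions in $\C$ and $\C^n$, \emph{Rocky Mountain J. Math.} 22 (1992), 441--470.

\bibitem{BNT} P. D. Brubeck, Y. Nakatsukasa, L. N. Trefethen, Vandermonde with Arnoldi, \emph{SIAM Rev.} 63 (2021), 405--415.

\bibitem{Dem} J.-P. Demailly, Regularization of closed positive currents and intersection theory, \emph{J. Algebraic Geom.} 1 (1992), 361--409.

\bibitem{Dra} J. Draisma, A tropical approach to secant dimensions, \emph{J. Pure Appl. Algebra} 212 (2008), 349--363.

\bibitem{Dum} M. Dumnicki, Cutting diagram method for systems of plane curves with base points, \emph{Ann. Polon. Math.} 90 (2007), 131--143.

\bibitem{GE} M. Gu, S. C. Eisenstat, Efficient algorithms for computing a strong rank-revealing QR factorization, \emph{SIAM J. Sci. Comput.} 17 (1996), 848--869.

\bibitem{Kli} M. Klimek, \emph{Pluripotential Theory}, Oxford University Press, 1991.

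\bibitem{KPUU} D. Krieg, K. Pozharska, M. Ullrich, T. Ullrich, Sampling projections in the uniform norm, arXiv:2401.02220.

\bibitem{LNZ} Y. Li, Q. Niu, W. Zhou, Arnoldi-enhanced multivariate Hermite interpolation of manifold-valued data, arXiv:2605.25176.

\bibitem{Lor} R. A. Lorentz, Multivariate Hermite interpolation by algebraic polynomials: a survey, \emph{J. Comput. Appl. Math.} 122 (2000), 167--201.

\bibitem{OT} T. Ohsawa, K. Takegoshi, On the extension of $L^2$ holomorphic functions, \emph{Math. Z.} 195 (1987), 197--204.

\bibitem{Rum} R. Rumely, A Robin formula for the Fekete--Leja transfinite diameter, \emph{Math. Ann.} 337 (2007), 729--738.

\bibitem{Sic} J. Siciak, Extremal plurisubharmonic functions in $\C^N$, \emph{Ann. Polon. Math.} 39 (1981), 175--211.

\bibitem{Zah} V. P. Zaharjuta, Transfinite diameter, Chebyshev constants, and capacity for compacta in $\C^n$, \emph{Math. USSR-Sb.} 25 (1975), 350--364.

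\bibitem{ZZYW} L.-H. Zhang, Y.-N. Zhang, L. Yang, Y. Wu, Multivariate confluent Vandermonde with G-Arnoldi and applications, arXiv:2404.09266.

\bibitem{ZN} W. Zhu, Y. Nakatsukasa, Convergence and near-optimal sampling for multivariate function approximations in irregular domains via Vandermonde with Arnoldi, arXiv:2301.12241.

\bibitem{ZB} R. Zimmermann, R. Bergmann, Multivariate Hermite interpolation of manifold-valued data, \emph{SIAM J. Sci. Comput.} 46 (2024).

\end{thebibliography}

\end{document}
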